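# Counterexamples to strong convergence of iterative methods for two accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the weak convergence of the averaged resolvent iteration for two accretive operators can be improved outside Hilbert space. Our main tool transfers nonexpansive mappings from a centered spreading model to the underlying space, provided that this space is uniformly convex of power type. Such a space is finite-dimensional exactly when, on every bounded closed convex set, the iteration converges in norm uniformly in the initial point whenever the common zero is unique. If the space is infinite-dimensional and stable, for instance a subspace of $L^p$, then for every admissible choice of weights and indexes there are operators satisfying the range condition for which some sequence of iterates converges weakly but not strongly. We obtain m-accretive examples in all infinite-dimensional uniformly convex spaces with a weakly sequentially continuous duality map, and in the usual Lebesgue, Sobolev, Hardy, Bergman and Schatten spaces with $1<p<\infty$.

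*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B06.

*Key words and phrases.* Accretive operator, resolvent, strong convergence, uniformly convex space, spreading model.

## 1. Introduction

Let $E$ be a real Banach space with normalized duality map $J$, and let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$ is nonexpansive if it is 1-Lipschitz, and $F(T)$ denotes its fixed point set. An operator $A\subset E\times E$ is accretive if all its resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are single-valued and nonexpansive. We say that $A$ *acts on* $C$ if it satisfies the range condition

$$D(A)\subset C\subset R(I+rA),\qquad r>0.$$

For $C=E$ this is m-accretivity. If $T:C\to C$ is nonexpansive, then $I-T$ is accretive and acts on $C$.

The basic theorems on the proximal point algorithm (Rockafellar [20]) and on Mann's iteration (Reich [19]) give weak convergence. To find a common zero of two operators, Wang, Chebbi and Xu [21] proposed the algorithm

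$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[\beta_nJ^A_{r_n}x_n+(1-\beta_n)J^B_{s_n}x_n\big],\qquad n\ge0.\tag{1.1}$$

They proved weak convergence for m-accretive operators in uniformly convex spaces having Opial's property or a Fréchet differentiable norm. The two indexes may differ and may tend to infinity. We call the parameters *admissible* if

$$\alpha_n\ge0,\quad \sup\alpha_n<1,\quad 0<\inf\beta_n\le\sup\beta_n<1,\quad \inf r_n>0,\quad\inf s_n>0.$$

This includes every choice allowed in [21]. It is natural to ask whether a good choice of indexes, or the geometry of a particular space, forces strong convergence.

In Hilbert space the failure of strong convergence is well understood, through the examples of Genel and Lindenstrauss [9], Baillon [1], Güler [10] and Hundal [11]. Bauschke, Matoušková and Reich [4] treated the average of two projections; see also [3] and the recent paper [5]. These constructions use Kirszbraun's theorem, metric projections or subdifferentials, which do not in general produce nonexpansive mappings or accretive operators in other spaces.

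The Hilbert examples can be placed in an isometric copy of $\ell^2$, such as exists in $L^p[0,1]$. But this gives no m-accretive operator on the larger space, and it is impossible in $\ell^p$ for $p\ne2$. Almost isometric copies cannot be used directly, because the Lipschitz constant must not exceed one. Moreover, even a renorming of $\ell^2$ may have no monotone basic sequence [23].

Our aim is to overcome these obstacles. We prove the following for infinite-dimensional $E$.

1. If $E$ is uniformly convex of power type, then (1.1) can fail to converge uniformly on a bounded set, even when the common zero is unique. Also, some nonexpansive self-mapping of a bounded closed convex set has an orbit converging weakly but not strongly (Theorem 3.7).
2. If in addition $E$ has a centered spreading model isometric to some $\ell^p$, then for any admissible parameters there are operators acting on a bounded set for which a sequence (1.1) converges weakly but not strongly (Theorem 3.8). This covers all infinite-dimensional closed subspaces of $L^r$, $1<r<\infty$.
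3. The same failure occurs with Lipschitz m-accretive operators in uniformly convex spaces with a weakly sequentially continuous duality map, and in the classical spaces listed in Corollary 3.11.
4. In $\ell^p$ and $L^p$, $1<p<\infty$, one pair of m-accretive operators works for all admissible parameters (Theorem 3.12). Their resolvents are sunny nonexpansive retractions, the mappings used for image recovery in [12].

We do not decide whether the conclusion of item 2 holds in every infinite-dimensional uniformly convex space.

Moving a vector through successive coordinate planes by many small projections is an idea from the Hilbert theory; see [11, 17]. The main new ingredient is Lemma 3.6. It gives an explicit thresholding map that turns asymptotic norm estimates into exact nonexpansiveness.

Section 2 collects the required facts on uniform convexity, resolvents and spreading models. Section 3 contains the constructions and the theorems.

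## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $S(E)$ is the unit sphere. For scalar sequences, $|a|_p$ is the $\ell^p$ norm and $e_i$ is the $i$th unit vector. We write $c_{00}$ for the finitely supported sequences, $1_I$ for the indicator of $I\subset\mathbb N$, and $P_Ia=1_Ia$. A set $D$ of nonnegative sequences is *solid* if $0\le a'\le a\in D$ implies $a'\in D$. A retraction $Q$ of $E$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

The space $E$ is *uniformly convex of power type* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$ for some $q\ge2$. Equivalently [22], there is $c\in(0,1]$ such that

$$\tfrac12\big(\|z+x\|^q+\|z-x\|^q\big)\ge\|z\|^q+c\|x\|^q,\qquad x,z\in E.\tag{2.1}$$

All closed subspaces of $L^r$, $1<r<\infty$, have this property.

Let $\mathcal W$ be an ultrafilter on $S(E)$. For $x\in E$ and $a=(a_1,\dots,a_k,0,\dots)$, put

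$$N(x,a)=\lim_{u_1,\mathcal W}\cdots\lim_{u_k,\mathcal W}\Big\|x+\sum_{i=1}^ka_iu_i\Big\|,\qquad |a|_*=N(0,a).$$

Inserting zeros in $a$ does not change these numbers. Suppose that $\mathcal W$ converges weakly to $0$. Weak lower semicontinuity of continuous convex functions, applied in each variable, gives

$$|P_Ia|_*\le|a|_*.\tag{2.2}$$

Hence $|a|_\infty\le|a|_*\le|a|_1$, and $|\cdot|_*$ extends to a norm on $\ell^1$, the *spreading model norm* of $\mathcal W$. By (2.2) and convexity, it is monotone on nonnegative sequences. It satisfies (2.1) whenever $E$ does.

We call $\mathcal W$, and its spreading model, *centered* if $\mathcal W$ converges weakly to $0$ and

$$N(x,a)\ge|a|_*\qquad(x\in E,\ a\in c_{00}).$$

By convexity, this inequality holds if $N(x,a)=N(x,-a)$ for all $x$ and $a$. If $\mathcal W$ is centered and (2.1) holds, then applying (2.1) to $x/2+\sum a_iu_i$ and $x/2$ yields

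$$N(x,a)^q\ge|a|_*^q+c\|x/2\|^q.\tag{2.3}$$

A space is *stable* if $\lim_m\lim_n\|x_m+y_n\|=\lim_n\lim_m\|x_m+y_n\|$ for bounded sequences whenever both sides exist.

**Lemma 2.1** (Krivine and Maurey [13]). *The spaces $L^r$, $1\le r<\infty$, are stable. If $E$ is separable, infinite-dimensional and stable, there are $p\in[1,\infty]$ and an ultrafilter $\mathcal W$ on $S(E)$ such that $N(x,a)=\lim_{u,\mathcal W}\|x+|a|_pu\|$ for all $x\in E$ and $a\in c_{00}$.*

**Lemma 2.2** (Resolvent identity [2]). *If an accretive operator acts on $C$, then $J_rx=J_s\big(\frac srx+(1-\frac sr)J_rx\big)$ for $x\in C$ and $0<s\le r$. In particular, $\|x-J_sx\|\le2\|x-J_rx\|$.*

**Lemma 2.3** (Demiclosedness [7]). *Let $E$ be uniformly convex and $T:C\to C$ nonexpansive. If $x_n\rightharpoonup x$ in $C$ and $x_n-Tx_n\to0$, then $Tx=x$.*

## 3. The algorithm and the counterexamples

We write (1.1) as $x_{n+1}=T_nx_n$; each $T_n$ is nonexpansive. The first lemma is a standard part of the weak convergence argument.

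**Lemma 3.1.** *Let $E$ be uniformly convex, and let $A,B$ be accretive operators acting on $C$ with a common zero $z$. For admissible parameters and $x_0\in C$, the sequence $\|x_n-z\|$ is nonincreasing, and every weak cluster point of $\{x_n\}$ is a common zero.*

*Proof.* We may assume $z=0$. Then $\|x_n\|$ decreases to some $d$. The weight of $J^A_{r_n}$ in (1.1) is bounded away from zero, so $\|J^A_{r_n}x_n\|\to d$. Lemma 2.2 with $s=r_n/2$ gives

$$\|J^A_{r_n}x_n\|\le\tfrac12\|x_n+J^A_{r_n}x_n\|.$$

By uniform convexity, $x_n-J^A_{r_n}x_n\to0$. Thus $x_n-J^A_sx_n\to0$ for $s=\inf r_n$, and Lemma 2.3 applies. The argument for $B$ is the same. □

Next we reduce the failure of strong convergence to estimates along a polygonal line.

**Lemma 3.2.** *Given admissible parameters, there are $\varepsilon_k,\sigma_k\in(0,1]$, $k\ge1$, with $\sum\varepsilon_k\le1$ and $4\sum_{j>k}\varepsilon_j\le\sigma_k$, having the following property.*

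*Let $E$ be uniformly convex and let $T:C\to C$ be nonexpansive with $F(T)=\{0\}$. Suppose that $z_0,z_1,\ldots\in C$ satisfy $\frac12\le\|z_k\|\le2$ and*

$$\|y-Ty-\varepsilon_k(y-z_k)\|\le\sigma_k,\qquad y\in[z_{k-1},z_k],\ k\ge1.\tag{3.1}$$

*Then the sequence (1.1) with $A=B=I-T$ and $x_0=z_0$ satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge\frac14$.*

*Proof.* For every $\varepsilon>0$, the numbers

$$\chi_n(\varepsilon)=\alpha_n+(1-\alpha_n)\Big[\frac{\beta_n}{1+r_n\varepsilon}+\frac{1-\beta_n}{1+s_n\varepsilon}\Big]$$

have supremum less than one. Start with $n_0=0$ and $\varepsilon_1=\frac12$. Given $\varepsilon_k$, choose $n_k>n_{k-1}$ and then $\sigma_k\in(0,1]$ so that

$$\prod_{n_{k-1}\le n<n_k}\chi_n(\varepsilon_k)\le\frac{2^{-k}}{32},\qquad \sigma_k\sum_{n_{k-1}\le n<n_k}(r_n+s_n)\le\frac{2^{-k}}8.$$

Put $\varepsilon_{k+1}=\min\{\varepsilon_k/2,\sigma_k/8\}$.

Let $y\in[z_{k-1},z_k]$. The point $u=z_k+(1+r\varepsilon_k)^{-1}(y-z_k)$ lies on the same segment. Accretivity and (3.1) give

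$$\|J_r^Ay-u\|\le\|y-u-rAu\|=r\|\varepsilon_k(u-z_k)-Au\|\le r\sigma_k.$$

Hence $T_ny$ is within $(r_n+s_n)\sigma_k$ of the point $z_k+\chi_n(\varepsilon_k)(y-z_k)$ of this segment. Since the $T_n$ are nonexpansive, these errors at most add up. Using $\|z_k-z_{k-1}\|\le4$, we get

$$\|x_{n_k}-z_k\|\le\|x_{n_{k-1}}-z_{k-1}\|+2^{-k}/4.$$

Therefore $\|x_{n_k}\|\ge\frac14$ for all $k$. Lemma 3.1 completes the proof. □

We now construct the polygonal line in $\ell^p$, $1<p<\infty$. Put

$$\Delta=\{a\in\ell^1:a\ge0,\ |a|_1\le2\},$$

$$D_p=\Big\{\sum_{l\ge1}a^l:\ a^l\ge0,\ \operatorname{supp}a^l\subset\{l,l+1\},\ \sum_l|a^l|_p\le1\Big\}\subset\Delta.$$

Both sets are convex and solid. A diagonal argument and Fatou's lemma show that they are weak-star compact in $\ell^1=c_0^*$.

**Lemma 3.3.** *There are integers $l(1)\le l(2)\le\cdots$ tending to infinity, points $\zeta_0,\zeta_1,\ldots\in D_p$ with $\frac34\le|\zeta_k|_p\le1$, and sunny nonexpansive retractions $Q_1,Q_2,\ldots$ of $\ell^p$ fixing $0$, with the following properties.*

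(i) *The segment $\Sigma_k=[\zeta_{k-1},\zeta_k]$ is supported in $\{l(k),l(k)+1\}$. For $a\in\Sigma_k$ we have $Q_ka=\zeta_k$, and $Q_ja=a$ for $j<k$.*

(ii) *If $\varepsilon_k>0$ and $\sum\varepsilon_k\le1$, there is a nonexpansive $G:\ell^p\to\ell^p$ with $G0=0$, $G(D_p)\subset D_p$ and*

$$|a-Ga-\varepsilon_k(a-\zeta_k)|_p\le2\sum_{j>k}\varepsilon_j,\qquad a\in\Sigma_k.\tag{3.2}$$

*Proof.* Let $\Gamma_l$ be the arc of nonnegative unit vectors supported in $\{l,l+1\}$, oriented from $e_l$ to $e_{l+1}$. Partition each arc into finitely many pieces, and list the division points in order as $\xi_0=e_1,\xi_1,\ldots$. Define $l(k)$ by $\xi_{k-1},\xi_k\in\Gamma_{l(k)}$, and put $\lambda_k=\langle\xi_{k-1},J\xi_k\rangle$. Then

$$0\le1-\lambda_k\le\langle\xi_k-\xi_{k-1},J\xi_k-J\xi_{k-1}\rangle.$$

Each arc has length at most $2$, and $J$ is uniformly continuous on it. Sufficiently fine partitions therefore give $\sum(1-\lambda_k)\le\frac14$. Set $\zeta_k=\lambda_1\cdots\lambda_k\xi_k$.

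Fix $k$ and write $l=l(k)$. Define

$$\Pi_ka=a-P_{\{l,l+1\}}a+\langle a,J\xi_k\rangle\xi_k,\qquad h_k(a)=(\xi_k)_l\,a_{l+1}-(\xi_k)_{l+1}\,a_l.$$

The operator $\Pi_k$ is a norm-one projection onto $\ker h_k$. Thus $\Pi_ka=a-h_k(a)d_k$ for a vector $d_k$ with $h_k(d_k)=1$. Put

$$Q_ka=a-\min\{h_k(a),0\}\,d_k.$$

This is a sunny retraction onto $\{h_k\ge0\}$. It equals $I$ on one side of $\ker h_k$ and $\Pi_k$ on the other, so splitting a segment at this hyperplane shows that it is nonexpansive. On $\Sigma_k$ we have $h_k\le0$, and $h_j\ge0$ for $j<k$. Also $\Pi_k\zeta_{k-1}=\Pi_k\zeta_k=\zeta_k$. This proves (i).

Let $R_l=P_{\{l,l+1,\dots\}}$ and

$$G=\Big(1-\sum_k\varepsilon_k\Big)I+\sum_k\varepsilon_kQ_kR_{l(k)}.$$

Then $G$ is nonexpansive, $G0=0$, and (3.2) follows from (i).

It remains to show that $Q_ka\in D_p$ when $a\in R_lD_p$ and $l=l(k)$. Such an $a$ has a representation $\sum_{i\ge l}a^i$ as in the definition of $D_p$, because a multiple of $e_l$ can be absorbed into $a^l$. We may assume $h_k(a)<0$. Since $h_k(a^i)\ge0$ for $i>l$, we have $h_k(a^l)\le h_k(a)<0$. Hence $Q_ka$ is obtained by replacing $a^l$ with a point of $[a^l,\Pi_ka^l]$. This point is nonnegative, is supported in $\{l,l+1\}$, and has norm at most $|a^l|_p$. □

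The next three lemmas pass from a spreading model to the space itself. The first uses alternating sums, a device going back to Brunel and Sucheston [8].

**Lemma 3.4.** *Every infinite-dimensional space satisfying (2.1) has a centered ultrafilter.*

*Proof.* Take a normalized weakly null sequence $\{y_m\}$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. All limits over integers below are along $\mathcal U$. Put

$$y=\sum_{i=1}^{2n}(-1)^iy_{m_i},\qquad d_n=\lim_{m_1}\cdots\lim_{m_{2n}}\|y\|.$$

In the spreading model of $\{y_m\}$, inequality (2.1) allows us to choose $n$ signs successively so that the resulting vector has norm at least $(cn)^{1/q}$. By (2.2), its positive and negative parts each have norm at most $d_n$. Hence $d_n\to\infty$.

Define $\mathcal W$ by

$$\lim_{u,\mathcal W}\psi(u)=\lim_n\lim_{m_1}\cdots\lim_{m_{2n}}\psi(y/\|y\|).$$

Replacing $y$ with $y'=\sum_{i=1}^{2n}(-1)^iy_{m_{i+1}}$ only renames the variables, while $\|y+y'\|\le2$. Consequently $\lim_{\mathcal W}\psi(u)=\lim_{\mathcal W}\psi(-u)$ for every Lipschitz function $\psi$. For linear $\psi$ this shows that $\mathcal W$ is weakly null. Applied in each variable in the definition of $N$, it gives $N(x,a)=N(x,-a)$. □

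The following is a version of Schreier unconditionality (compare [15]). The point is that the coordinates of $w$ outside $I$ may be arbitrary in number.

**Lemma 3.5.** *Let $\mathcal W$ be a weakly null ultrafilter on $S(E)$, and let $\eta_l>0$ and $M_l\ge1$ be given for $l\ge1$. There are $v_1,v_2,\ldots\in S(E)$ such that, with $Vw=\sum w_iv_i$,*

$$\big|\,\|VP_Iw\|-|P_Iw|_*\big|\le\eta_l|w|_\infty,\tag{3.3}$$

$$N\Big(\sum_{i<l}w_iv_i,\ P_Iw\Big)\le\|Vw\|+\eta_l|w|_\infty\tag{3.4}$$

*whenever $w\in c_{00}$, $\min I=l$ and $\#I\le M_l$.*

*Proof.* Choose $\theta_n>0$ such that $\tau_l:=\sum_{n\ge l}\theta_n\le\eta_l/5$ for all $l$.

Suppose that $v_1,\dots,v_{n-1}$ have been chosen. For each $1\le k\le M_n$, consider the pairs $(x,a)$ with $x=\sum_{i<n}w_iv_i$, $|w_i|\le1$, and $a\in[-1,1]^k$. Choose a finite $\theta_n$-net of these pairs for the distance $\|x-x'\|+|a-a'|_1$, and let $\mathcal P_n$ be the union of these nets.

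For $\pi=(x,a)\in\mathcal P_n$, let $\psi_\pi(u_1,\dots,u_k)=\|x+\sum a_iu_i\|$. Let $g_\pi(u_1,\dots,u_k)$ be a unit functional norming this vector. For $0\le r\le k$, let $\psi_\pi^r$ and $g_\pi^r$ be the functions of $u_1,\dots,u_r$ obtained by taking limits along $\mathcal W$ in $u_k,\dots,u_{r+1}$. For $g_\pi$ these are weak-star limits.

Choose $v_n$ so that the following hold for all $\pi\in\mathcal P_1\cup\dots\cup\mathcal P_n$ and all tuples $\mathbf v=(v_{i_1},\dots,v_{i_r})$, $i_1<\dots<i_r<n$, for which they make sense:

$$|\psi^{r+1}_\pi(\mathbf v,v_n)-\psi_\pi^r(\mathbf v)|\le\theta_n,\qquad |\langle v_n,g_\pi^r(\mathbf v)\rangle|\le\theta_n,$$

$$\sum_{j<n}\big|\langle v_j,g_\pi^{r+1}(\mathbf v,v_n)-g_\pi^r(\mathbf v)\rangle\big|\le\theta_n.$$

There are finitely many conditions, and each holds on a member of $\mathcal W$.

Now let $I=\{l=i_1<\dots<i_k\}$, and let $\pi\in\mathcal P_l$ have length $k$. Write $\psi^r,g^r$ for the values of $\psi_\pi^r,g_\pi^r$ at $(v_{i_1},\dots,v_{i_r})$. Telescoping gives $|\psi^k-N(\pi)|\le\tau_l$. If $j>l$, $j\notin I$, and exactly $r$ members of $I$ precede $j$, then

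$$\langle v_j,g^k\rangle=\langle v_j,g^r\rangle+\sum_{s>r}\langle v_j,g^s-g^{s-1}\rangle.$$

Summing over these $j$ gives $\sum_{j>l,\,j\notin I}|\langle v_j,g^k\rangle|\le2\tau_l$.

Assume $|w|_\infty=1$. Taking $\pi$ within $\theta_l$ of $(0,(w_i)_{i\in I})$ proves (3.3). Taking $\pi$ within $\theta_l$ of $(x,(w_i)_{i\in I})$, where $x=\sum_{i<l}w_iv_i$, gives

$$\|Vw\|\ge\langle Vw,g^k\rangle\ge\psi^k-\theta_l-2\tau_l\ge N(x,P_Iw)-5\tau_l.$$

This proves (3.4). □

**Lemma 3.6** (Transfer lemma). *Let $E$ satisfy (2.1), let $\mathcal W$ be centered, and let $1\ge b_1\ge b_2\ge\cdots>0$ with $b_l\to0$. There are a normalized weakly null sequence $\{v_i\}$ and a mapping $\Theta:\Delta\to\Delta$ such that $Va=\sum a_iv_i$ is injective on $\ell^1$ and, for $a,a'\in\Delta$:*

(T1) *$|\Theta a-\Theta a'|_*\le\|Va-Va'\|$ and $\|V\Theta a-V\Theta a'\|\le|a-a'|_*$;*

(T2) *$0\le\Theta a\le a$, and $|\Theta a|_*<|a|_*$ if $a\ne0$;*

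(T3) *$|a-\Theta a|_1\le6b_l$ if $a$ is supported in $\{l,l+1\}$.*

*Moreover, let $D\subset\Delta$ be nonempty, convex, solid and weak-star compact, and let $G:D\to D$ be nonexpansive for $|\cdot|_*$ with $G0=0$. Then $C=VD$ is bounded, closed and convex, and*

$$T=V\Theta G\Theta V^{-1}:C\to C$$

*is nonexpansive with $F(T)=\{0\}$. If $a,a'\in D$ are supported in $\{l,l+1\}$, then*

$$\|TVa-Va'\|\le|Ga-a'|_*+12b_l.\tag{3.5}$$

*Proof.* **Step 1: constants.** Put $\phi(n)=|1_{\{1,\dots,n\}}|_*$. Apply (2.1) to the half sum and half difference of two successive blocks of $n$ ones. Together with (2.2), this gives $\phi(2n)\le(2^q-c)^{1/q}\phi(n)$. Since $\phi$ is nondecreasing, there is $\kappa>1$ such that $\phi(n)\le2n^{1-1/\kappa}$. Set

$$c_0=\frac c{q8^q},\quad K=2+6\kappa,\quad\gamma=\frac{c_0^{1/q}}{2Kq},\quad \eta_l=\frac{(\gamma b_l)^q}8,\quad M_l=2(\gamma b_l)^{-q\kappa},$$

and take $\{v_i\}$ from Lemma 3.5.

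Using (3.4) with $I=\{l\}$, where $|w_l|=|w|_\infty$, we obtain

$$|w|_\infty\le2\|Vw\|.\tag{3.6}$$

This extends to $\ell^1$, so $V$ is injective. By (3.3),

$$\max\{|1_I|_*,\|V1_I\|\}\le3(\#I)^{1-1/\kappa}\quad\text{if }\#I\le M_{\min I}.\tag{3.7}$$

As $M_l\to\infty$, no functional can exceed a fixed positive number on infinitely many $v_i$. Thus $v_i\rightharpoonup0$.

**Step 2: the gain from discarding an earlier coordinate.** Let $\rho,\rho'$ denote the norms $|\cdot|_*$ and $\|V\cdot\|$, in either order. Suppose that $w\in c_{00}$, $\rho(w)=1$, $\min I=l$ and $\#I\le M_l$. Put $\omega=\max_{j<l}|w_j|$, with $\omega=0$ if $l=1$. We claim that

$$\rho'(P_Iw)\le1+4\eta_l-c_0\omega^q.\tag{3.8}$$

First,

$$|P_Iw|_*^q+c(\omega/4)^q\le(1+2\eta_l)^q.$$

For $\rho=\|V\cdot\|$, this follows from (3.4), (2.3) and (3.6). For $\rho=|\cdot|_*$, it follows from (2.2) and (2.3), because for $j<l$

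$$1\ge|w_je_j+P_Iw|_*=\lim_{u,\mathcal W}N(w_ju,P_Iw).$$

Since $1+2\eta_l\le2$, the mean value theorem gives $|P_Iw|_*\le1+2\eta_l-c_0\omega^q$. Now (3.3) and $|w|_\infty\le2$ yield (3.8).

**Step 3: the map.** For $a\in\Delta$, define

$$m(a)=\max_j\min\{a_j,b_j\},\qquad\mu(a)=(\gamma m(a))^q,$$

$$(\Theta a)_i=(1-\mu(a))\big(a_i-b_i-\mu(a)^\kappa\big)_+.$$

Here $\mu(a)\le\frac12$, and $\mu(a)>0$ for $a\ne0$. This gives (T2). If $a$ is supported in $\{l,l+1\}$, then $\mu(a)\le b_l$ and $a_i-(\Theta a)_i\le\mu(a)a_i+b_i+\mu(a)^\kappa$. This gives (T3).

**Step 4: proof of (T1).** By truncation and dominated convergence, it suffices to treat finitely supported $a,a'$. Parametrize the segment between them as $a(t)=a+tw$, where $\rho(w)=1$. The curve $\Theta a(t)$ is Lipschitz and lies in a finite-dimensional space. We show that its derivative has $\rho'$-norm at most one almost everywhere.

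Put $g_i=a_i(t)-b_i-\mu^\kappa$ and $I=\{i:g_i>0\}$. Almost everywhere, the derivative vanishes if $I$ is empty, and otherwise

$$\frac d{dt}\Theta a(t)=(1-\mu)P_Iw-\dot\mu\,\big[g_++(1-\mu)\kappa\mu^{\kappa-1}1_I\big].\tag{3.9}$$

Let $l=\min I$. Since $a_l(t)>b_l$, we have $m\ge b_l$. Also $\mu^\kappa\,\#I\le|a(t)|_1\le2$. Hence

$$4\eta_l\le\mu/2,\qquad\#I\le2\mu^{-\kappa}\le M_l.$$

By (3.7), $\rho'(1_I)\le6\mu^{1-\kappa}$. As $\rho'(g_+)\le|g_+|_1\le2$, the bracket in (3.9) has norm at most $K$.

The function $m$ is piecewise affine in $t$. Inside a piece on which it is not constant, $m=a_j(t)<b_j$ for some $j$. The inequality $m\ge b_l$ then forces $j<l$. Therefore $|\dot m|\le\omega$, and

$$K|\dot\mu|\le Kq\gamma^qm^{q-1}\omega\le\tfrac12\mu+\tfrac12c_0\omega^q.$$

In the last inequality, the first term suffices when $2Kq\omega\le m$, and the second suffices otherwise. Combining this with (3.8) and (3.9), we find

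$$\rho'\Big(\frac d{dt}\Theta a(t)\Big)\le(1-\mu)(1+4\eta_l-c_0\omega^q)+\tfrac12\mu+\tfrac12c_0\omega^q\le1.$$

Integration proves both inequalities in (T1).

**Step 5: the mapping $T$.** Since $v_i\rightharpoonup0$, the operator $V$ is weak-star to weak continuous, so $C$ is weakly compact. By (T2), $\Theta D\subset D$. The two inequalities in (T1) show that $T$ is nonexpansive. For $a\ne0$ we have $|\Theta G\Theta a|_*\le|\Theta a|_*<|a|_*$, so $F(T)=\{0\}$. Finally,

$$\|TVa-Va'\|\le|G\Theta a-a'|_*+|\Theta a'-a'|_1\le|Ga-a'|_*+12b_l.\qquad\square$$

Our first theorem characterizes finite-dimensional spaces.

**Theorem 3.7.** *Let $E$ be uniformly convex of power type, and fix admissible parameters. The following are equivalent.*

(a) *$E$ is finite-dimensional.*

(b) *Whenever accretive operators $A,B$ act on a bounded closed convex set $C\subset E$ and have exactly one common zero, (1.1) converges to it in norm, uniformly for $x_0\in C$.*

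(c) *Every weakly convergent orbit of a nonexpansive self-mapping of a bounded closed convex subset of $E$ converges strongly.*

*Proof.* Clearly (a) implies (c). It implies (b) by Lemma 3.1 and Dini's theorem.

Suppose that $E$ is infinite-dimensional. Apply Lemmas 3.4 and 3.6 with $D=\Delta$ and $b_l=2^{-l}/24$.

First take $G=I$ and $A=B=I-T$. By (3.5), $\|A(2v_l)\|\le12b_l$. Hence $T_n$ moves $2v_l$ by at most $12(r_n+s_n)b_l$. Letting $l\to\infty$, we obtain

$$\sup_{x_0\in C}\|x_n\|=2=\sup_{x\in C}\|x\|\qquad\text{for every }n.$$

The only common zero is $0$, so (b) fails.

Next take for $G$ the right shift, which is an isometry for $|\cdot|_*$. By (3.5), $\|Tv_l-v_{l+1}\|\le12b_l$. Thus $\|T^nv_1-v_{n+1}\|\le\frac12$, and $\|T^nv_1\|\ge\frac12$. On the other hand, (T2) shows that the first $n$ coordinates of $V^{-1}T^nx$ vanish for every $x\in C$. Hence every orbit converges weakly to $0$, and (c) fails. □

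**Theorem 3.8.** *Let $E$ be uniformly convex of power type. Suppose that $E$ has a centered ultrafilter with $|\cdot|_*=|\cdot|_p$ for some $1<p<\infty$. For every admissible choice of parameters, there are a bounded closed convex set $C\subset E$, a nonexpansive $T:C\to C$ with $F(T)=\{0\}$, and $x_0\in C$ such that the sequence (1.1) with $A=B=I-T$ satisfies*

$$x_n\rightharpoonup0,\qquad\|x_n\|\ge\tfrac14\quad(n\ge0).\tag{3.10}$$

*Proof.* Take $\varepsilon_k,\sigma_k$ from Lemma 3.2, and $\zeta_k,G$ from Lemma 3.3. Each value of $l(k)$ occurs finitely often, so there is a positive sequence $b_l$ decreasing to zero with

$$24\,b_{l(k)}\le\sigma_k\qquad(k\ge1).\tag{3.11}$$

In particular $b_l\le\frac1{24}$. Apply Lemma 3.6 with $D=D_p$, and put $z_k=V\zeta_k$. By (T1) and (T3),

$$2\ge\|z_k\|\ge|\Theta\zeta_k|_p\ge\tfrac34-\tfrac14=\tfrac12.$$

For $a\in\Sigma_k$, the point $a'=a-\varepsilon_k(a-\zeta_k)$ also belongs to $\Sigma_k$. By (3.5), (3.2) and (3.11),

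$$\|TVa-Va'\|\le2\sum_{j>k}\varepsilon_j+12b_{l(k)}\le\sigma_k.$$

This is (3.1), and Lemma 3.2 applies. □

**Corollary 3.9.** *The conclusion of Theorem 3.8 holds in every infinite-dimensional stable space that is uniformly convex of power type. In particular, it holds in every infinite-dimensional closed subspace of $L^r$, $1<r<\infty$.*

*Proof.* It suffices to work in a separable infinite-dimensional closed subspace. Take $p$ and $\mathcal W$ from Lemma 2.1. Then $|\cdot|_*=|\cdot|_p$, and (2.1) excludes $p=1,\infty$. The weak limit $z$ of $\mathcal W$ satisfies $k\|z\|\le|1_{\{1,\dots,k\}}|_*=k^{1/p}$ for all $k$, so $z=0$. Since $N(x,a)=N(x,-a)$, the ultrafilter is centered. □

To obtain m-accretive operators, we replace the transfer lemma with a linear factorization.

**Theorem 3.10.** *Let $E$ be uniformly convex and $1<p<\infty$. Suppose that there are linear operators $V:\ell^p\to E$ and $U:E\to\ell^p$ of norm at most one with $|UVe_n-e_n|_p\to0$. Then, for every admissible choice of parameters, there are a Lipschitz m-accretive operator $A:E\to E$ with $A^{-1}(0)=\{0\}$ and a point $x_0$ such that (1.1) with $B=A$ satisfies (3.10).*

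*Proof.* Take $G$, $\zeta_k$ and $b_l$ as in the proof of Theorem 3.8. Choose $n_1<n_2<\cdots$ with $|UVe_{n_l}-e_{n_l}|_p\le b_l$, and define

$$V'e_l=Ve_{n_l},\qquad(U'x)_l=(1-b_l)(Ux)_{n_l}.$$

These operators have norm at most one, and $|U'x|_p<\|x\|$ for $x\ne0$. Hence $T=V'GU'$ is a nonexpansive self-mapping of $E$ with $F(T)=\{0\}$.

We have $|U'V'e_l-e_l|_p\le2b_l$, so $|U'V'a-a|_p\le4b_{l(k)}$ on $\Sigma_k$. The points $z_k=V'\zeta_k$ therefore satisfy $\frac12\le\|z_k\|\le1$. For $a\in\Sigma_k$ and $a'=a-\varepsilon_k(a-\zeta_k)$,

$$\|TV'a-V'a'\|\le4b_{l(k)}+|Ga-a'|_p\le\sigma_k.$$

Apply Lemma 3.2 with $C=E$ and $A=I-T$. □

**Corollary 3.11.** *The conclusion of Theorem 3.10 holds in the following spaces, where $1<p<\infty$ and complex spaces are regarded as real.*

(i) *Every infinite-dimensional uniformly convex space whose duality map $J_\varphi$, for some gauge $\varphi$, is single-valued and weakly sequentially continuous.*

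(ii) *Every closed subspace of $L^p(\nu)$ containing a normalized sequence that tends to zero almost everywhere. This includes $\ell^p$, all infinite-dimensional $L^p(\nu)$, the spaces $W^{m,p}(\Omega)$ and $W_0^{m,p}(\Omega)$ with norm $(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p)^{1/p}$, and the Hardy and Bergman spaces of the disc.*

(iii) *The Schatten class $S_p(\ell^2)$.*

*Proof.* In (iii), let $V$ be the diagonal embedding and let $U$ take the real part of the diagonal.

In the other cases we shall find unit vectors $y_n$ and norming unit functionals $f_n$ such that, with $p'=p/(p-1)$,

$$\limsup_n\|x+ty_n\|^p\le\|x\|^p+|t|^p,\qquad\limsup_n\|f+tf_n\|^{p'}\le\|f\|^{p'}+|t|^{p'}\tag{3.12}$$

for all $x\in E$, $f\in E^*$ and $t\in\mathbb R$.

This suffices. By (3.12) and compactness of finite-dimensional spheres, we can choose $n_1<n_2<\cdots$ so that, for each $k$, the operators

$$e_i\mapsto(1-2^{-i})y_{n_i}\ \text{ on }\ell^p_k,\qquad e_i\mapsto(1-2^{-i})f_{n_i}\ \text{ on }\ell^{p'}_k$$

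have norm strictly less than one. The first family defines $V$, and we put $Ux=((1-2^{-i})f_{n_i}(x))_i$. Both operators have norm at most one. Since the $i$th coordinate of $UVe_i$ tends to one, $|UVe_i-e_i|_p\to0$.

In (ii), take the given sequence as $\{y_n\}$. Its norming functions in $L^{p'}$ also tend to zero almost everywhere. Both parts of (3.12) follow from the Brezis–Lieb lemma [6], after extending $f$ to $L^p$ with the same norm. For the listed examples, normalize disjointly supported functions in the Lebesgue and Sobolev spaces, $(1+z)^n$ in the Hardy space, and $z^n$ in the Bergman space.

In (i), put $\Phi(t)=\int_0^t\varphi$. For every weakly null sequence $\{u_n\}$ we have the familiar identity (see [14])

$$\Phi(\|x+u_n\|)-\Phi(\|u_n\|)=\int_0^1\langle x,J_\varphi(u_n+sx)\rangle\,ds\longrightarrow\Phi(\|x\|).\tag{3.13}$$

Let $\{y_n\}$ be normalized and weakly null. Taking $u_n=ty_n$ shows that $\Phi^{-1}(\Phi(s)+\Phi(t))$ is positively homogeneous in $(s,t)$. Thus $s\mapsto\Phi(\lambda\Phi^{-1}(s))$ is additive for each $\lambda>0$. It follows that $\Phi(t)=\Phi(1)t^p$ for some $p>1$, which gives the first part of (3.12).

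Weak continuity of $J_\varphi$ gives $f_n\rightharpoonup0$. Choose unit vectors $u_n$ norming $f+tf_n$. Along any subsequence on which $u_n\rightharpoonup u$,

$$\|f+tf_n\|\le\|f\|\,\|u\|+|t|\,\|u_n-u\|+o(1),$$

while $\|u\|^p+\|u_n-u\|^p\to1$ by (3.13). Hölder's inequality gives the second part of (3.12). □

In Theorems 3.8 and 3.10 the operators depend on the parameters. In Lebesgue spaces this dependence can be removed by the product space device of Pierra [18].

**Theorem 3.12.** *Let $E$ be an infinite-dimensional $L^p(\nu)$, $1<p<\infty$. There are m-accretive operators $A,B$ with a common zero, whose resolvents are sunny nonexpansive retractions independent of the index, such that for every admissible choice of parameters some sequence (1.1) converges weakly but not strongly.*

*Proof.* If $Q$ is a sunny nonexpansive retraction of the whole space, then $A=Q^{-1}-I$ satisfi es $I+rA=Q^{-1}$ for all $r>0$. So $A$ is m-accretive and $J_r^A=Q$. It is therefore enough to construct two retractions. We may work in $\ell^p$, since we can then precompose them with a norm-one projection of $E$ onto an isometric copy of $\ell^p$.

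Start with $\varepsilon_1=\frac14$. Choose successively integers $m_k$ and numbers $0<\varepsilon_{k+1}\le\varepsilon_k/2$ such that

$$2(1-\varepsilon_k/k^2)^{m_k}\le2^{-k}/8,\qquad4m_k(2\varepsilon_{k+1})^{1/p}\le2^{-k}/8.$$

Put $\varepsilon_0=1-\sum_{k\ge1}\varepsilon_k$. Represent $\ell^p$ as the space of sequences $\mathbf a=(a^j)_{j\ge0}$ in $\ell^p$ with $\|\mathbf a\|^p=\sum\varepsilon_j|a^j|_p^p<\infty$. With $Q_0=I$ and $Q_j$ from Lemma 3.3, define

$$(Q^A\mathbf a)^j=\sum_i\varepsilon_ia^i,\qquad(Q^B\mathbf a)^j=Q_ja^j.$$

Both are sunny nonexpansive retractions fixing $0$. Let $z_k$ be the constant sequence with value $\zeta_k$. Then $z_k\rightharpoonup0$ and $\frac34\le\|z_k\|\le1$.

Given admissible parameters, choose $k_0$ so that the weights of both resolvents in (1.1) are always at least $1/k_0$. Fix $k>k_0$, and consider the points

$$a^j=\zeta_k+t_j(\zeta_{k-1}-\zeta_k),\qquad0\le t_j\le1.$$

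Replace $Q_j$ by $I$ for all $j>k$. At these points this changes one step of (1.1) by at most $2(2\varepsilon_{k+1})^{1/p}$.

The modified step preserves this set of points and does not increase $t^*=\sup_jt_j$. Indeed, $Q^A$ averages the $t_j$, and the modified $Q^B$ only replaces $t_k$ by zero. After one step, $t_k\le(1-1/k)t^*$. After two steps, every $t_j$ is at most $(1-\varepsilon_k/k^2)t^*$. Consequently any $2m_k$ consecutive steps of the original algorithm take $z_{k-1}$ to within $2^{-k}/4$ of $z_k$.

Start at $x_0=z_{k_0}$. By nonexpansiveness, a subsequence satisfies $\|x_{n_k}-z_k\|\le\frac14$ for all $k>k_0$. A strong limit $x$ would satisfy $\limsup\|x-z_k\|\le\frac14$. This gives $\|x\|\le\frac14$ and then $\limsup\|z_k\|\le\frac12$, a contradiction. Weak convergence follows from Lemma 3.1 and Opial's property of $\ell^p$. □

**Remark 3.13.** When $A=B$, $\alpha_n=0$ and $r_n=s_n$, the scheme (1.1) is the proximal point algorithm. Hence, in the spaces of Corollary 3.11, no prescribed sequence of indexes bounded away from zero makes that algorithm strongly convergent for all m-accretive operators with a zero, however fast the indexes grow. The choice $\alpha_n=\frac12$, $r_n=s_n=1$ gives Krasnosel'skiĭ's iteration for the nonexpansive mapping $J_1^A$. Thus every space in Corollary 3.9 contains an example of the Genel–Lindenstrauss type.

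**Remark 3.14.** Theorem 3.7 places no restriction on the spreading models of $E$. The condition $|\cdot|_*=|\cdot|_p$ in Theorem 3.8 is used only to apply Lemma 3.3. There are Banach spaces with no $\ell^p$ spreading model [16], and we do not know whether the condition can be removed.

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[2] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, 1976.

[3] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal and J. D. Vanderwerff, *A new proximal point iteration that converges weakly but not in norm*, Proc. Amer. Math. Soc. **133** (2005), 1829–1835.

[4] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

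[5] H. H. Bauschke and Tran Thanh Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[6] H. Brezis and E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc. **88** (1983), 486–490.

[7] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc. **74** (1968), 660–665.

[8] A. Brunel and L. Sucheston, *On J-convexity and some ergodic super-properties of Banach spaces*, Trans. Amer. Math. Soc. **204** (1975), 79–90.

[9] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

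[12] S. Kitahara and W. Takahashi, *Image recovery by convex combinations of sunny nonexpansive retractions*, Topol. Methods Nonlinear Anal. **2** (1993), 333–342.

[13] J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. **39** (1981), 273–295.

[14] T.-C. Lim and H. K. Xu, *Fixed point theorems for asymptotically nonexpansive mappings*, Nonlinear Anal. **22** (1994), 1345–1355.

[15] E. Odell, *On Schreier unconditional sequences*, Contemp. Math. **144** (1993), 197–201.

[16] E. Odell and Th. Schlumprecht, *On the richness of the set of p's in Krivine's theorem*, Oper. Theory Adv. Appl. **77** (1995), 177–198.

[17] A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354.

[18] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[19] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

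[20] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[21] Y.-H. Wang, S. Chebbi and H.-K. Xu, *Weak convergence of iterative methods for two accretive operators in Banach spaces*, J. Nonlinear Convex Anal. **16** (2015), 1937–1947.

[22] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

[23] *An equivalent norm on $\ell_2$ without monotone basic sequences*, preprint, arXiv:2612.19556.
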